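# One Bit Is Enough for Transient Schedulers

Claude

*Autonomous unpublished manuscript*

### Memory and Infinite Total Expected Rewards in Markov Decision Processes, with an Application to Probabilistic Programs

**Abstract.** If a scheduler for a Markov decision process (MDP) terminates in finite expected time, then one memoryless randomized scheduler earns the same total expected reward for every reward function. Probabilistic programs often have infinite expected runtime, and this classical fact is known to fail there.

We show that one bit of memory repairs it. Fix an initial distribution and call a scheduler *transient* if it visits each state finitely often in expectation. Every transient scheduler is reproduced exactly, for all reward functions at once, by a randomized scheduler that only remembers which of two sets of states it visited last. The same holds on standard Borel spaces if the expected visits are σ-finite. Neither the bit nor transience can be dropped.

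We also identify cases that need no memory. In countable MDPs, finitely many finite lower bounds on non-negative expected rewards can be met by a memoryless randomized scheduler whenever they can be met at all. In finitely branching MDPs, we characterize the states at which such a scheduler can earn infinite reward. For almost-surely terminating programs, and for runtimes of arbitrary programs, this yields a randomized version of Ornstein's theorem with no finiteness assumption.

## 1 Introduction

The nondeterminism in a probabilistic program is resolved by a scheduler, which may consult the entire execution history. A memoryless scheduler is far more convenient. It can be written into the program text, and the result is a fully probabilistic program over the same variables. This raises the question of how much of the history really matters for expected rewards. The classical answers assume that certain expectations are finite.

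**Infinite Rewards.** Batz, Kaminski, Matheja, and Winkler [3] argue that such assumptions are unsuitable for program verification: they exclude the runtime of the symmetric random walk, and checking them is itself a verification problem. They characterize optimal expected rewards in $[0,\infty]$ as least fixed points and obtain optimal memoryless schedulers for minimization. For maximization, they ask whether memoryless schedulers approach the optimum [3, Section 7].

For a single initial state, a truncation argument shows that they do. Strategy synthesis [2], however, needs one scheduler for all inputs. Ornstein [13] provides a memoryless scheduler that is everywhere within a factor $1-\varepsilon$ of optimal, but only if all values are finite. For deterministic schedulers this assumption is necessary (see [2, Section 2.2.4]).

Specifications may also involve several rewards [7, 16]. Even the output distribution of a program amounts to infinitely many rewards, one for each final state.

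**Expected Visits.** All expected rewards of a scheduler are determined by how often, on average, it plays each action in each state. The standard way to remove memory is to play actions in proportion to these numbers. This works if the expected runtime is finite [1, Chapter 8].

Feinberg and Sonin [8] showed that it can fail otherwise, even if every single state has finitely many expected visits. The expected visits of the given scheduler are *some* fixed point of a linear operator, whereas the memoryless scheduler realizes the *least* one. That is harmless when non-negative costs are minimized, but not when rewards are maximized. The general substitute, due to Derman and Strauch [5], uses a step counter and hence infinite memory.

**Goal of this Paper.** We determine how much memory is needed to preserve total expected rewards when neither the rewards nor the runtime have finite expectation. Schedulers may randomize throughout.

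**Contributions and Outline.** Sections 2 and 3 fix notation. Our results are as follows.

- Section 4 gives a criterion for expected visits to be a least fixed point. It also shows that no memory is needed in finitely branching MDPs that terminate almost surely under all schedulers (Theorem 1).
- Our main result is that, for a fixed initial distribution, every transient scheduler is equivalent to a one-bit scheduler (Theorem 2 in Section 5). Without the bit, the output distribution cannot always be matched, even up to a constant factor.
- In countable MDPs, finitely many finite lower bounds on expected rewards never require memory. For transient schedulers, countably many infinite expected rewards can be preserved in addition (Theorem 3 in Section 6).
- For finitely branching MDPs, we characterize where memoryless schedulers attain infinite reward, and when Ornstein's conclusion holds with infinite values (Theorem 4 and Corollary 1 in Section 7). It follows that no finite memory suffices for non-transient schedulers in general.
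- Section 8 applies these results to probabilistic programs.

**Origins of the Ideas.** Lemma 1 below is classical [1, 8]. Its surplus term is related to the phantom measures of [6]. Kiefer, Mayr, Shirmohammadi, and Totzke combined rapidly growing finite sets with an alternating bit to obtain nearly optimal strategies for particular objectives [10, 11, 12]. We borrow this device, but use it to reproduce a given scheduler exactly and for all rewards at once. Our two Baire category arguments are variants of Ornstein's method of fixing a scheduler on larger and larger sets [13].

## 2 Markov Decision Processes

**Definition 1 (MDPs).** An *MDP* $\mathcal M=(S,\mathit{Act},P)$ consists of standard Borel spaces of states and actions and a kernel $P(s,a,\cdot)$ of mass at most $1$. The kernel is defined on a measurable set of *enabled* pairs $(s,a)$, and every state has an enabled action. With the missing probability, the run *terminates*.

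The MDP is *countable* if $S$ and $\mathit{Act}$ are countable. It is *finitely branching* if, moreover, each state has finitely many enabled actions and successors.

The MDPs of [3] are finitely branching, with a sink state in place of termination. Only Lemmas 1 and 2 and Theorem 2 concern uncountable MDPs.

**Definition 2 (Schedulers).** A *scheduler* measurably assigns to each history $s_0a_0\ldots s_t$ a distribution over the actions enabled in $s_t$. It is

1. *deterministic* if all these distributions are point masses;
2. *memoryless* if they depend only on $s_t$;
3. *finite-memory* if it can be implemented with finitely many modes, where the action is drawn according to the current state and mode, and the next mode according to the current mode and transition;
4. a *flip-flop scheduler* if there are disjoint measurable sets $A_0,A_1\subseteq S$ such that the distribution depends only on $(s_t,b_t)$, where $b_{-1}=0$ and
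$$b_t=\begin{cases}0&\text{if } s_t\in A_0,\\ 1&\text{if } s_t\in A_1,\\ b_{t-1}&\text{otherwise.}\end{cases}$$

We abbreviate "memoryless deterministic" to *MD*. An MDP is *terminating* if the run terminates almost surely from every state under every scheduler. Its expected runtime may be infinite.

**Example 1 (Ladders).** The MDP $\mathcal L$ has states $s_0,s_1,\ldots$ and $t_1,t_2,\ldots$. Action $\mathsf{up}$ leads from $s_n$ to $s_{n+1}$. For $n\ge1$, action $\mathsf{try}$ leads from $s_n$ to $t_n$ with probability $4^{-n}$, and to $s_{n-1}$ otherwise. The run terminates after $t_n$. The MDP $\mathcal L'$ is the same, except that a failed try leads to $s_0$.

Let $\mathfrak S_\star$ start in $s_0$, draw $n\ge 1$ with probability $2^{-n}$, and then always play $\mathsf{try}$ in $s_n$ and $\mathsf{up}$ below it. In both MDPs, it terminates in $t_n$ with probability $2^{-n}$. ◁

## 3 Expected Rewards and Expected Visits

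**Definition 3 (Expected Visits and Rewards).** Let $\alpha$ be an initial distribution. The *expected visits* of a scheduler $\mathfrak S$ are the measure
$$\mu_{\mathfrak S}(B)=\mathbb E_{\alpha,\mathfrak S}\big[\#\{t:(s_t,a_t)\in B\}\big].$$
We use the same symbol for its marginal on $S$. A *reward function* is a measurable map $r\colon S\times\mathit{Act}\to[0,\infty]$. Its *expected reward* is
$$\mathsf{ER}_{\mathfrak S}(\alpha,r)=\mathbb E_{\alpha,\mathfrak S}\Big[\sum_t r(s_t,a_t)\Big]=\mu_{\mathfrak S}(r).$$

Here $m(f)$ denotes $\int f\,dm$, and $0\cdot\infty=0$. We put $\mathsf{MaxER}(s,r)=\sup_{\mathfrak S}\mathsf{ER}_{\mathfrak S}(s,r)$.

**Definition 4 (Equivalence and Transience).** Two schedulers are *equivalent from $\alpha$* if they have the same expected visits. A scheduler $\mathfrak S$ is *transient from $\alpha$* if $\mu_{\mathfrak S}$ is σ-finite on $S$. In a countable MDP, this means $\mu_{\mathfrak S}(s)<\infty$ for every state $s$.

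Equivalent schedulers agree on all expected rewards, finite or not. In particular, they have the same termination probability, output distribution, and expected runtime. A transient scheduler need not terminate.

**Example 2 (Transience).** In both ladders, $\mathfrak S_\star$ plays $\mathsf{try}$ in $s_n$ on average $2^{-n}4^n=2^n$ times. In $\mathcal L'$, it therefore has infinitely many expected visits to $s_0$.

In $\mathcal L$, every scheduler is transient. It tries at most $4^n$ times on average in $s_n$, and each return to $s_n$ requires a try in $s_n$ or $s_{n+1}$. ◁

We use the following known facts about countable MDPs. Optimal values do not depend on whether randomization is allowed [14].

- **(F1)** $\mathsf{MaxER}(\cdot,r)$ is the least fixed point of the Bellman operator $\Phi(v)(s)=\sup_a\big(r(s,a)+\sum_{s'}P(s,a,s')v(s')\big)$ ([4]; [3, Section 6]).
- **(F2)** If $\mathsf{MaxER}(\cdot,r)$ is finite everywhere and $\varepsilon>0$, then some MD scheduler earns at least $(1-\varepsilon)\,\mathsf{MaxER}(s,r)$ from every state $s$ ([13]; [14, Section 7.2]).
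- **(F3)** In a finitely branching MDP, minimal expected rewards are attained by an MD scheduler and are the limits of their step-bounded versions [3, Sections 6 and 7]. This applies in particular to termination probabilities.

Finally, drawing one of countably many schedulers at random yields a scheduler, by conditioning on the history. The expected visits of this *mixture* are the corresponding convex combination.

## 4 Expected Visits via Least Fixed Points

Let $\mathfrak S$ be transient from $\alpha$, and let $\mu=\mu_{\mathfrak S}$. Disintegrating $\mu(ds,da)=\mu(ds)\,\hat{\mathfrak S}(da\mid s)$ defines the *induced memoryless scheduler* $\hat{\mathfrak S}$. On a null set where this fails to select enabled actions, we use the first decision of $\mathfrak S$. In the countable case, $\hat{\mathfrak S}(a\mid s)=\mu(s,a)/\mu(s)$ whenever $\mu(s)>0$.

Let $Q$ be the transition kernel on $S$ under $\hat{\mathfrak S}$, and let $\hat\mu$ be the expected visits of $\hat{\mathfrak S}$.

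**Lemma 1 (Balance Equation).** As measures on $S$, both $\mu$ and $\hat\mu$ are fixed points of $m\mapsto\alpha+mQ$, and $\hat\mu$ is the least one. The *surplus* $\delta=\mu-\hat\mu$ satisfies $\delta Q=\delta$. If $\delta=0$, then $\mathfrak S$ and $\hat{\mathfrak S}$ are equivalent from $\alpha$.

*Proof.* The expected number of steps from a set $B$ to a set $B'$ under $\mathfrak S$ is
$$\int_{B\times\mathit{Act}}P(s,a,B')\,\mu(ds,da)=\int_B Q(s,B')\,\mu(ds).\tag{1}$$
Taking $B=S$ gives $\mu=\alpha+\mu Q$. The least fixed point is $\sum_n\alpha Q^n=\hat\mu$. Subtracting the two equations on sets of finite $\mu$-measure gives $\delta Q=\delta$. The last claim holds because $\mu$ and $\hat\mu$ have the same conditional distribution of actions. ∎

Intuitively, the surplus is a flow that arrives from infinity. The next lemma rules it out if runs rarely re-enter large sets.

**Lemma 2 (Rare Re-entries).** Let $E_1\subseteq E_2\subseteq\cdots$ be measurable sets with union $S$ and $\mu(E_k)<\infty$. Let $\eta_k$ be the expected number of steps from $S\setminus E_k$ to $E_k$ under $\mathfrak S$. If $\eta_k\to0$, then $\mathfrak S$ and $\hat{\mathfrak S}$ are equivalent from $\alpha$.

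*Proof.* Fix $j$. For $s\in E_j$, let $g(s)$ be the probability that the $Q$-chain started in $s$ never returns to $E_j$. Let $g=0$ outside $E_j$. Then $h=\sum_{n\ge0}Q^ng$ is the probability that the chain makes a last visit to $E_j$, so $h\le1$.

Let $k\ge j$. Let $\delta_k$ be the restriction of $\delta$ to $E_k$, and let $\iota_k$ be the restriction of $(\delta-\delta_k)Q$ to $E_k$. By (1) and $\delta\le\mu$, the mass of $\iota_k$ is at most $\eta_k$. From $\delta=\delta Q$ we get $\delta_k\le\iota_k+\delta_kQ$. Iterating $N$ times yields
$$\delta(g)=\delta_k(g)\le\iota_k(h)+\delta_k(Q^Ng)\le\eta_k+\delta_k(Q^Ng).$$
The last term tends to $0$ as $N\to\infty$, because $\sum_N\delta_k(Q^Ng)=\delta_k(h)<\infty$. Letting $k\to\infty$ gives $\delta(g)=0$. By invariance, $\delta(h)=\sum_n\delta(Q^ng)=0$.

Let $R_j$ be the set of states from which the $Q$-chain almost surely visits $E_j$ infinitely often. It contains every $s\in E_j$ with $h(s)=0$. Hence $\delta$ vanishes outside $R=\bigcup_jR_j$.

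We have $\hat\mu(R_j)=0$, since otherwise $\hat\mu(E_j)=\infty$. Thus $\alpha(R)+\hat\mu Q(R)=\hat\mu(R)=0$. Since $\mu=\hat\mu$ outside $R$, equation (1) shows that a run under $\mathfrak S$ almost surely neither starts in $R$ nor enters it. So $\delta(R)\le\mu(R)=0$, and therefore $\delta=0$. ∎

Taking $E_k=S$ recovers the classical case of finite expected runtime. Almost-sure termination under *all* schedulers also removes the surplus.

**Theorem 1 (Terminating MDPs).** In a terminating, finitely branching MDP, every scheduler is transient and equivalent to its induced memoryless scheduler, from every initial distribution.

*Proof.* Fix a state $s$. By (F3), there is an $n$ such that every scheduler terminates from $s$ within $n$ steps with probability at least $1/2$. Cover the visits to $s$ by disjoint blocks of $n$ steps, each beginning with a visit. On average there are at most two blocks, so $\mu(s)\le2n$.

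Now let $g(s)=1-Q(s,S)$. Both $\mu(g)$ and $\hat\mu(g)$ are termination probabilities, so both equal $1$ and $\delta(g)=0$. Since $\hat{\mathfrak S}$ terminates from every state, $\sum_nQ^ng=1$. Hence $\delta(S)=\sum_n\delta(Q^ng)=0$. ∎

## 5 Reproducing Schedulers with One Bit

A general transient scheduler may cross the boundary of every large set very often. The idea is to thicken the boundary into a wide layer and to remember from which side the layer was entered. A re-entry then requires crossing the whole layer, which is rare.

**Theorem 2 (One Bit Is Enough).** Let $\mathcal M$ be any MDP, and let $\mathfrak S$ be transient from $\alpha$. Then some flip-flop scheduler $\mathfrak F$ is equivalent to $\mathfrak S$ from $\alpha$. In particular,
$$\mathsf{ER}_{\mathfrak F}(\alpha,r)=\mathsf{ER}_{\mathfrak S}(\alpha,r)\qquad\text{for every reward function } r.$$

*Proof.* **Layers.** Take sets $S_1\subseteq S_2\subseteq\cdots$ with union $S$ and $\mu_{\mathfrak S}(S_n)<\infty$. We choose a subsequence $F_0\subseteq F_1\subseteq\cdots$ of them.

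Call a time $t$ *$k$-exceptional* if $s_t\in F_k$ and the run visits a state outside $F_{k+1}$ at some time $\le t+1$. The number of visits to $F_k$ is integrable, and every finite prefix of a run lies in some $S_n$. Given $F_k$, dominated convergence thus allows us to choose $F_{k+1}$ so large that
$$\mathbb E_{\alpha,\mathfrak S}[\text{number of $k$-exceptional times}]\le2^{-k}.\tag{2}$$

Put $D_0=F_0$ and $D_k=F_k\setminus F_{k-1}$ for $k\geq 1$, and define the bit $b_t$ by
$$A_0=D_0\cup D_4\cup D_8\cup\cdots,\qquad A_1=D_2\cup D_6\cup D_{10}\cup\cdots.$$
Even layers write $0$ and $1$ alternately. Odd layers leave the bit unchanged.

The pairs $(s_t,b_t)$ are the states of a product MDP. Since $b_t$ is a function of the history, $\mathfrak S$ is also a transient scheduler of the product. Memoryless schedulers of the product are flip-flop schedulers of $\mathcal M$. It therefore suffices to verify the hypothesis of Lemma 2 in the product.

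**Counting re-entries.** Let $k\ge2$ be even, let $\beta$ be the bit written by $D_k$, and put
$$E_k=\big(F_k\times\{0,1\}\big)\cup\big(D_{k+1}\times\{\beta\}\big).$$
These sets have finite measure and increase to the whole product. Suppose that $(s_t,b_t)\notin E_k$ and $(s_{t+1},b_{t+1})\in E_k$. There are three cases.

1. *$s_{t+1}\in D_{k+1}$.* Then $b_t=b_{t+1}=\beta$, so $s_t\notin F_{k+1}$. As $D_{k+2}$ writes $1-\beta$, we even have $s_t\notin F_{k+2}$. Thus $t+1$ is $(k+1)$-exceptional.

2. *$s_{t+1}\in F_k$, and the run has already been outside $F_{k+1}$.* Then $t+1$ is $k$-exceptional.

3. *$s_{t+1}\in F_k$, and $s_0,\ldots,s_t\in F_{k+1}$.* Then time $t$ ends a stay in $D_{k+1}$ during which the bit is $1-\beta$. Let this stay begin at time $u$. If $u>0$, then $s_{u-1}\in F_k$ and $b_{u-1}=1-\beta$, which forces $s_{u-1}\in F_{k-1}$. So either $u=0$ and $s_0\notin F_k$, or $u-1$ is $(k-1)$-exceptional. Different re-entries of this kind have different $u$.

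By (2), the expected number of re-entries into $E_k$ is at most
$$2^{-(k+1)}+2^{-k}+2^{-(k-1)}+\alpha(S\setminus F_k),$$
which tends to $0$. Lemma 2 applies. ∎

By [8], the bit cannot be omitted. The ladder shows more: it is needed even to approximate the output distribution of a scheduler that terminates almost surely.

**Proposition 1 (The Bit Is Necessary).** In $\mathcal L$, there are no $c>0$ and memoryless scheduler that, from $s_0$, terminates in each $t_n$ with probability at least $c\,2^{-n}$.

*Proof.* Suppose otherwise. Let $x_n=\mu(s_n,\mathsf{try})$ and $y_n=\mu(s_{n-1},\mathsf{up})$. Then $c\,2^n\le x_n<\infty$. The two moves alternate along every run, beginning with $\mathsf{up}$, so $x_n\le y_n\le x_n+1$.

Let $p_n$ be the probability of eventually trying in $s_n$ when starting there. Let $q_n$ be the probability of reaching $s_n$ from $s_{n-1}$. Both are positive. The Markov property gives $x_n=p_ny_n$ and $y_n\le1+q_nx_n$. Hence $p_n,q_n\ge1-1/x_n$, and the products $\prod_np_n$ and $\prod_nq_n$ are positive.

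The probability of visiting $s_n$ and terminating in $t_1$ is at least
$$q_1\cdots q_n\cdot\prod_{m=2}^np_m(1-4^{-m})\cdot\frac{p_1}{4},$$
which is bounded away from $0$. But these events decrease to the empty event, since terminating runs are finite. ∎

Example 4 below shows that transience cannot be omitted either.

## 6 Memoryless Schedulers for Several Rewards

Proposition 1 imposes infinitely many finite lower bounds. With finitely many, the bit is unnecessary. For finite MDPs and reachability objectives, this is due to Etessami et al. [7].

**Theorem 3 (Meeting Lower Bounds without Memory).** Let $\mathcal M$ be countable, and fix $\alpha$ and a scheduler $\mathfrak S$. Let $(r_i)$ be a countable family of reward functions with thresholds $0\le v_i\le\mathsf{ER}_{\mathfrak S}(\alpha,r_i)$. Assume one of the following.

1. The family is finite and all thresholds are finite.
2. $\mathfrak S$ is transient from $\alpha$, and all but finitely many thresholds are $\infty$.

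Then some memoryless scheduler $\mathfrak M$ satisfies $\mathsf{ER}_{\mathfrak M}(\alpha,r_i)\ge v_i$ for all $i$. In case 1, it can be chosen deterministic outside a finite set of states.

The thresholds are met without any loss of $\varepsilon$. Case 1 assumes neither transience nor finite maximal expected rewards.

*Proof (sketch).* Using (F2), we find one MD scheduler that is optimal for every weighted sum of rewards whose threshold is tight. The finite thresholds lie in the relative interior of what finite modifications of this scheduler achieve. Lemma 2 makes such modifications memoryless. Baire's theorem takes care of the infinite thresholds. The full proof is in Appendix A.2. ∎

## 7 Existence of Memoryless Schedulers for Infinite Expected Rewards

We now return to the setting of [3]: $\mathcal M$ is finitely branching and $r\colon S\to[0,\infty]$ depends only on the state. We drop $r$ from the notation. A standard truncation answers the question posed there.

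**Proposition 2 (Single Initial States).** For every state $s$, $\mathsf{MaxER}(s)$ is the supremum of $\mathsf{ER}_{\mathfrak S}(s)$ over all MD schedulers $\mathfrak S$.

*Proof.* Let $c<\mathsf{MaxER}(s)$. Cap the rewards at a finite constant, discount them by a factor below $1$, and stop the run when it leaves a finite set. By monotone convergence, this can be done so that some scheduler still earns more than $c$. The resulting finite discounted MDP has an optimal MD scheduler [14]. Any MD extension of it earns more than $c$ in $\mathcal M$. ∎

To be within a factor $1-\varepsilon$ of an infinite value, a scheduler must attain it. Without memory, there are exactly two ways to do so.

**Definition 5 (Wells and Unbounded Excursions).** A state $t$ is a *well* if $r(t)=\infty$, or if $r(t)>0$ and some scheduler started in $t$ returns to $t$ almost surely. For finite $F\subseteq S$, let
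$$V_F=\mathsf{lfp}\ \big(v\mapsto[s\notin F]\cdot\Phi(v)\big).$$
By (F1), this is the maximal expected reward collected before visiting $F$. Let $W$ be the set of states $s$ such that

- (a) a well is reachable from $s$, or
- (b) for every finite $F$, some state $t$ with $V_F(t)=\infty$ is reachable from $s$.

**Theorem 4 (Attaining Infinite Expected Rewards).** Let $\mathcal M$ be finitely branching and $r\colon S\to[0,\infty]$.

1. For each $\varepsilon\in(0,1)$, there is one memoryless scheduler that earns $\infty$ from every state in $W$, and at least $(1-\varepsilon)\,\mathsf{MaxER}(s)$ from every state $s$ of finite value.
2. From a state outside $W$, every finite-memory scheduler and every transient scheduler earns a finite expected reward.

*Proof (sketch).* States satisfying (a) are routed to wells. Under (b), fixing fully randomized decisions at finitely many states leaves the value infinite. By Proposition 2 and Baire's theorem, a generic memoryless scheduler then earns $\infty$. Outside $W$, the excursions from some finite set have bounded expected reward. The full proof is in Appendix A.3. ∎

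**Corollary 1 (Ornstein's Theorem without Finiteness).** In the setting of Theorem 4, a memoryless scheduler $\mathfrak M$ with
$$\mathsf{ER}_{\mathfrak M}(s)\ge(1-\varepsilon)\,\mathsf{MaxER}(s)\qquad\text{for all } s\in S$$
exists if and only if $W$ contains every state of infinite value. This is the case if

1. every scheduler is transient from every state, for instance because $\mathcal M$ is terminating or acyclic, or
2. $\inf_s r(s)>0$.

*Proof.* The equivalence is immediate from Theorem 4. Let $\mathsf{MaxER}(s)=\infty$. Mixing schedulers that earn at least $2^n$ with weights $2^{-n}$ gives a scheduler that earns $\infty$ from $s$. If it is transient, then $s\in W$ by Theorem 4.2. Together with Theorem 1, this settles case 1.

In case 2, suppose first that all schedulers terminate almost surely from $s$. Then the part of $\mathcal M$ reachable from $s$ is terminating, and case 1 applies to it. Otherwise, by (F3), some MD scheduler runs forever from $s$ with positive probability. It earns $\infty$, so again $s\in W$. ∎

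**Example 3 (Randomization Is Necessary).** In [3, Figure 2], one may move from $s_i$ to $s_{i+1}$ or exit with reward $i$. Every deterministic scheduler earns a finite reward. Exiting with probability $1/(i+2)$ earns
$$\sum_{i\ge j}\frac{(j+1)\,i}{(i+1)(i+2)}=\infty$$
from every $s_j$. ◁

**Example 4 (Transience Is Necessary).** In $\mathcal L'$, let $r(t_n)=2^n$ and $r(s_n)=0$. The scheduler $\mathfrak S_\star$ terminates almost surely and earns $\infty$. There are no wells, and for $F=\{s_0\}$ we have $V_F(s_n)\le1$ and $V_F(t_n)=2^n$. So $s_0\notin W$, and every finite-memory scheduler earns a finite reward.

Hence Theorem 2 and case 2 of Theorem 3 fail without transience, even if arbitrary finite memory is allowed. ◁

## 8 Probabilistic Programs

Let $C$ be a program in the language $\mathsf{pGCL}$ with rewards [3, Section 8]. Its configurations, without the sink, form a finitely branching MDP. A postexpectation $X$ induces a reward function whose maximal expected reward is $\mathsf{awp}[\![C]\!](X)$ [3, Section 9]. We call $C$ *terminating* if this MDP is.

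A *probabilistic refinement* $C'$ of $C$ replaces each nondeterministic choice $\{C_1\}\,\Box\,\{C_2\}$ by a probabilistic choice $\{C_1\}\,[p]\,\{C_2\}$. As in [2], the probability $p$ may be any function of the program state. We write $\mathsf{wp}[\![C']\!](X)$ for the expected reward of the resulting Markov chain.

A control location and a program state determine a configuration, so every memoryless scheduler yields a probabilistic refinement. A flip-flop scheduler yields one with an additional *ghost bit*. Before each step, this bit is set, cleared, or kept, depending on the location and the original variables.

**Corollary 2 (Resolving Nondeterminism by Coin Flips).** Let $C\in\mathsf{pGCL}$ and $\varepsilon\in(0,1)$.

1. Fix an input distribution and a scheduler that is transient from it. One probabilistic refinement with a ghost bit has the same expected reward for every postexpectation. If $C$ is terminating, this holds for every scheduler and without the bit.
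2. Fix an input distribution and finite lower bounds for finitely many postexpectations. If some scheduler meets all of them, so does a probabilistic refinement.
3. If $C$ is terminating, then for every $X$ some probabilistic refinement $C'$ satisfies $\mathsf{wp}[\![C']\!](X)\ge(1-\varepsilon)\cdot\mathsf{awp}[\![C]\!](X)$ on all inputs.
4. For every $C$, some probabilistic refinement has, on all inputs, at least $1-\varepsilon$ times the maximal expected number of execution steps of $C$.

*Proof.* Item 1 follows from Theorems 1 and 2, and item 2 from Theorem 3. Items 3 and 4 are the two cases of Corollary 1, the latter with $r=1$. ∎

By item 4, the worst-case expected runtime on an input is finite if and only if every probabilistic refinement has finite expected runtime on that input. The analogous statement for deterministic schedulers is false, even with unbounded memory [9].

## 9 Conclusion

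From a fixed initial distribution, all total expected rewards of a transient scheduler can be reproduced with randomization and one bit of memory. In countable MDPs, finitely many finite lower bounds need no memory at all. In finitely branching MDPs, Theorem 4 describes exactly where infinite values can be attained without memory.

These are existence results. The sets $A_0,A_1$ and the action probabilities need not be computable, and synthesizing them from loop invariants remains open.

## A Omitted Proofs

### A.1 An Auxiliary Result on Optimal Schedulers

The following consequence of (F2) is essentially due to Ornstein [13].

**Lemma 3.** Let $\mathcal M$ be countable, and let $\mathfrak S$ use every enabled pair with positive probability from $\alpha$. Suppose that $\mathsf{ER}_{\mathfrak S}(\alpha,\rho)$ is finite and maximal among all schedulers. Then $u=\mathsf{MaxER}(\cdot,\rho)$ is finite, $\alpha(u)=\mathsf{ER}_{\mathfrak S}(\alpha,\rho)$, and
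$$u(s)=\rho(s,a)+\sum_{s'}P(s,a,s')\,u(s')\qquad\text{for all enabled }(s,a).\tag{3}$$
Moreover, some MD scheduler attains $u$ from every state.

*Proof.* Schedulers see the initial state, so the maximal expected reward from $\alpha$ is $\alpha(u)$. By (F1), "$\ge$" holds in (3). Every state is reachable, so $u$ is finite.

Let $\Delta(s,a)\ge0$ be the difference between the two sides of (3). Telescoping gives $\alpha(u)\ge\mu_{\mathfrak S}(\rho)+\mu_{\mathfrak S}(\Delta)$. Hence $\mu_{\mathfrak S}(\Delta)=0$, and so $\Delta=0$.

By (F2), some MD scheduler, with kernel $Q$, has an expected reward $w$ with $u/2\le w\le u$. As the tail of a convergent series, $Q^nw$ tends to $0$. By (3), $u-w=\lim_nQ^nu\le2\lim_nQ^nw=0$. ∎

### A.2 Proof of Theorem 3

Let $r_1,\ldots,r_k$ be the rewards with finite thresholds, and let $v=(v_1,\ldots,v_k)$. For $\lambda\in\mathbb R^k_{\ge0}$, write $r_\lambda=\sum_{i\le k}\lambda_ir_i$. Delete all states and enabled pairs that $\mathfrak S$ uses with probability zero. What remains is an MDP, and its schedulers can be extended deterministically to the deleted states.

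**Step 1: A default scheduler.** Consider the convex cone
$$\Lambda=\{\lambda\in\mathbb R^k_{\ge0}:\ \mu_{\mathfrak T}(r_\lambda)\le\lambda\cdot v\text{ for all schedulers }\mathfrak T\}.$$
Choose $\lambda^*\in\Lambda$ whose support $I$ contains the supports of all elements of $\Lambda$. Possibly $I=\emptyset$.

For $\lambda\in\Lambda$, the scheduler $\mathfrak S$ is optimal for $r_\lambda$, with value $\lambda\cdot v$. By Lemma 3, $u_\lambda=\mathsf{MaxER}(\cdot,r_\lambda)$ satisfies (3) and $\alpha(u_\lambda)=\lambda\cdot v$. By the choice of $I$, $u_\lambda$ is at most a constant multiple of $u_{\lambda^*}$.

Let $\mathfrak D$ be an MD scheduler attaining $u_{\lambda^*}$. Since $u_{\lambda^*}$ is finite, it vanishes at the states that are recurrent under $\mathfrak D$, and so does every $u_\lambda$ with $\lambda\in\Lambda$. At these states, add an action $\mathsf{stop}$ that terminates without reward, and let $\mathfrak D$ play it.

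After this change, (3) still holds and $\mathfrak D$ still attains $u_{\lambda^*}$. In addition, the expected number $G(s)$ of visits to $s$ from $s$ under $\mathfrak D$ is finite for every $s$. It suffices to find a memoryless scheduler that may use $\mathsf{stop}$, because replacing $\mathsf{stop}$ by an original action cannot decrease any expected reward.

**Step 2: Tame schedulers.** Call a scheduler *tame* if there are a finite set $F$ and a time $N$ such that it follows $\mathfrak D$ outside $F$, and everywhere from time $N$ on. Finite mixtures of tame schedulers are tame. We need three further properties.

*(i) A tame scheduler $\mathfrak T$ is equivalent to its induced memoryless scheduler, which may be taken to follow $\mathfrak D$ outside $F$.*

Indeed, $\mu_{\mathfrak T}(s)\le N+G(s)$, so $\mathfrak T$ is transient. Observe the run only at its visits to $F$. This gives an MDP on $F$ in which a step consists of playing an action and then following $\mathfrak D$ until the next visit to $F$, terminating if there is none. Its initial distribution is the law of the first visit. We condition on that visit occurring; if it has probability zero, there is nothing to prove.

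Conditioning on the observed history turns $\mathfrak T$ into a scheduler of this MDP with finite expected runtime. By Lemma 2 with $E_k=F$, the induced scheduler has the same expected visits on $F\times\mathit{Act}$. These visits, together with $\alpha$ and $\mathfrak D$, determine the expected visits outside $F$.

*(ii) If $\mathfrak T$ is tame and $\lambda\in\Lambda$, then $\mu_{\mathfrak T}(r_\lambda)=\lambda\cdot v$.*

By (3), for every $n$,
$$\lambda\cdot v=\mathbb E_{\alpha,\mathfrak T}\Big[\sum_{t<n}r_\lambda(s_t,a_t)\Big]+\mathbb E_{\alpha,\mathfrak T}[u_\lambda(s_n)],$$
where terminated runs contribute $0$ to the last term. For $\lambda=\lambda^*$ and $n\ge N$, the last term is the expected reward collected from time $n$ on, so it tends to $0$. It then tends to $0$ for every $\lambda\in\Lambda$.

*(iii) Every scheduler $\mathfrak T$ has tame approximations $\mathfrak T^N$ with $\liminf_N\mu_{\mathfrak T^N}(r)\ge\mu_{\mathfrak T}(r)$ for all rewards $r$.*

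Enumerate the states. Let $\mathfrak T^N$ follow $\mathfrak T$ until time $N$, or until the run leaves the first $N$ states, and follow $\mathfrak D$ afterwards. The claim holds by monotone convergence.

**Step 3: The finite thresholds.** Let $K\subseteq\mathbb R^k$ consist of all $x$ for which some tame $\mathfrak T$ satisfies
$$x_i=\mu_{\mathfrak T}(r_i)\ \text{ for } i\in I,\qquad x_i\le\mu_{\mathfrak T}(r_i)\ \text{ for } i\notin I.$$
This set is convex. By (ii),
$$\lambda\cdot x=\lambda\cdot v\qquad\text{for all } x\in K\text{ and }\lambda\in\Lambda.\tag{4}$$

Define $x^N\in K$ by $x^N_i=\mu_{\mathfrak S^N}(r_i)$ for $i\in I$, and $x_i^N=\min\{v_i,\mu_{\mathfrak S^N}(r_i)\}$ otherwise. By (iii), $\liminf_N x^N_i\ge v_i$ for all $i\le k$. Together with (4) for $\lambda^*$, this gives $x^N\to v$.

Suppose that $\lambda\in\mathbb R^k$ satisfies $\lambda\cdot x\le\lambda\cdot v$ on $K$. We claim that equality holds throughout $K$. Coordinates outside $I$ can be decreased freely, so $\lambda_i\ge0$ for $i\notin I$. By (4), we may add a large multiple of $\lambda^*$ and assume $\lambda\ge0$. Then $\mu_{\mathfrak T}(r_\lambda)\le\lambda\cdot v$ for all tame $\mathfrak T$, and by (iii) for all $\mathfrak T$. So $\lambda\in\Lambda$, and (4) proves the claim.

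Thus $v$ lies in the closure of $K$, and every hyperplane supporting that closure at $v$ contains $K$. It follows that $v$ is in the relative interior of $K$ [15, Theorems 6.3 and 11.6]. In particular, $v\in K$. With (i), this proves case 1.

**Step 4: The infinite thresholds.** Now let $\mathfrak S$ be transient. Choose finitely many points of $K$ whose convex hull is a relative neighborhood of $v$, and let $\mathfrak T_1,\ldots,\mathfrak T_m$ be tame witnesses for them.

For large $N$, the point $2v-x^N$ lies in this hull. Hence, for suitable convex weights $w_j$ depending on $N$,
$$\nu_N=\tfrac12\mu_{\mathfrak S^N}+\tfrac12\sum_jw_j\,\mu_{\mathfrak T_j}$$
meets all finite thresholds. By (iii), $\nu_N(r_i)\to\infty$ whenever $v_i=\infty$. All $\nu_N$ are bounded by
$$\bar\mu(s,a)=\mu_{\mathfrak S}(s,a)+[a=\mathfrak D(s)]\cdot G(s)+\sum_j\mu_{\mathfrak T_j}(s,a),$$
and transience gives $\sum_a\bar\mu(s,a)<\infty$ for each $s$.

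Let $H_0$ be the convex set of expected visits $\nu\le\bar\mu$ of tame schedulers that meet the finite thresholds. Let $H$ be its closure in the compact metrizable space $\prod_{(s,a)}[0,\bar\mu(s,a)]$.

For $\nu\in H$, put $\theta_\nu(a\mid s)=\nu(s,a)/\sum_{a'}\nu(s,a')$, with $0/0=0$. The denominator is continuous in $\nu$ by dominated convergence, so $\theta_\nu(a\mid s)$ is lower semicontinuous.

Let $J_i(\nu)$ be the expected reward for $r_i$ when playing $\theta_\nu$, stopping where it vanishes. It is a sum, over finite paths, of products of such terms with non-negative constants. So $J_i$ is lower semicontinuous on $H$. By (i), $J_i(\nu)=\nu(r_i)$ on $H_0$.

For each $i$ and each rational $c<v_i$, the set $\{J_i>c\}$ is therefore open. It is also dense. If $v_i<\infty$, it contains $H_0$. If $v_i=\infty$, then for all $\nu\in H_0$ and $\eta\in(0,1)$ it contains $(1-\eta)\nu+\eta\nu_N$ once $N$ is large, and these points are arbitrarily close to $\nu$ for small $\eta$.

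By Baire's theorem, some $\nu$ lies in all these sets. Completing $\theta_\nu$ arbitrarily where it vanishes yields the required memoryless scheduler. ∎

### A.3 Proof of Theorem 4

**Part 1.** The states of finite value are closed under successors and disjoint from $W$. On them, fix an MD scheduler as in (F2).

*States that can reach a well.* Let $W_0$ be the set of states satisfying (a). We process them one at a time. We maintain a set $U\subseteq W_0$, initially empty, with fixed actions that guarantee infinite expected reward from every state of $U$, whatever is played elsewhere.

Let $s\notin U$ be the next state. If $U$ is not reachable from $s$, pick a well $t$ reachable from $s$ and enlarge $U$ as follows.

- If $r(t)=\infty$, add $t$ to $U$ with any action.
- Otherwise, some MD scheduler returns to $t$ almost surely. To see this, redirect the transitions into $t$ to a fresh final state, give only that state reward $1$, and apply Lemma 3 to the pairs used by a returning scheduler. The states that the MD scheduler reaches from $t$ form a recurrent class, which is disjoint from $U$. Add this class with its actions. Runs in it visit $t$ infinitely often.

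Now $U$ is reachable from $s$. Add the states on a shortest path from $s$ to $U$, with the actions along that path. In the limit, $U=W_0$.

*The remaining states.* Let $Y$ be the set of states of infinite value outside $W_0$. The memoryless decisions on $Y$ form a product $\Theta$ of finite-dimensional simplices, which is compact and metrizable. Together with the decisions already fixed, each $\theta\in\Theta$ is a memoryless scheduler.

Let $s\in W\setminus W_0$ and $c\in\mathbb N$. The set $O_{s,c}=\{\theta:\mathsf{ER}_\theta(s)>c\}$ is open, because $\mathsf{ER}_\theta(s)$ is a sum over finite paths of non-negative lower semicontinuous terms. We show that it is dense.

A non-empty basic open set constrains only a finite set $F\subseteq Y$. Choose decisions on $F$ that satisfy these constraints and give every enabled action positive probability. Let $\mathcal M'$ be the finitely branching MDP in which these decisions, and those outside $Y$, are frozen.

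By (b), there is a path from $s$ to a state $t$ with $V_F(t)=\infty$. All its states have infinite value and cannot reach a well, so they lie in $Y$. The path can therefore be followed with positive probability in $\mathcal M'$.

Take any scheduler of $\mathcal M$ from $t$, and imitate it in $\mathcal M'$ until the run reaches $F$ or a state of finite value. By the choice of the decisions on finite-value states, the imitation earns at least $1-\varepsilon$ times what the original earns before visiting $F$. Hence $t$, and with it $s$, has infinite value in $\mathcal M'$.

By Proposition 2, some MD scheduler of $\mathcal M'$ earns more than $c$ from $s$. It defines a point of $O_{s,c}$ in the given open set. By Baire's theorem, some $\theta$ lies in all the sets $O_{s,c}$. This proves Part 1.

**Part 2.** Let $s\notin W$, and restrict $\mathcal M$ to the states reachable from $s$. Then there are no wells, and $V_F$ is finite everywhere for some finite $F$. By finite branching, there is a finite constant $B$ with
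$$r(x)+\sum_yP(x,a,y)\,V_F(y)\le B$$
for all $x\in F$ and all enabled $a$.

This constant bounds the expected reward of an excursion, which lasts from one visit to $F$ until just before the next, if there is one. Every scheduler therefore satisfies
$$\mathsf{ER}_{\mathfrak S}(s)\le V_F(s)+B\cdot\mu_{\mathfrak S}(F).$$
The right-hand side is finite if $\mathfrak S$ is transient from $s$.

If $\mathfrak S$ has a finite set $M$ of modes, the pairs of state and mode form a Markov chain. Let $n(z)$ be the expected number of visits to $z\in F\times M$, and let $e(z)\le B$ be the expected reward of an excursion from $z$. Then
$$\mathsf{ER}_{\mathfrak S}(s)\le V_F(s)+\sum_{z\in F\times M}n(z)\,e(z).$$

Suppose that $n(z)=\infty$ and $e(z)>0$ for some $z$. Then $z$ is recurrent and can reach a pair $(t,m)$ with $r(t)>0$. That pair is recurrent too, so $t$ is a well, a contradiction. Hence every summand is finite. ∎
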